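# Approximation of optimal feedback control: lower bounds for smooth planar problems on periodic Delaunay meshes

Claude

*Autonomous unpublished manuscript*

**Abstract** The semi-Lagrangian scheme with time step $h$ and piecewise linear interpolation on a mesh of size $k$ produces a feedback control for a finite horizon problem. Guo and Wu proved that these controls form a minimizing sequence if $k=O(h^{2+\gamma})$ with $\gamma>0$. We ask how far smoothness and nondegeneracy can relax this condition. (a) For smooth fully actuated systems whose control constraint is inactive in the scheme, $k=o(h)$ suffices on all triangulations, and the mesh adds $O(k^2/h^2+k)$ to the cost. (b) For every planar problem that is smooth and nondegenerate at a unique interior optimal end point, there are periodic Delaunay meshes, with $k/h$ fixed and arbitrarily small, on which the controls are not minimizing for any initial state near the given one. Nondegeneracy means that the Hamiltonian has a unique, interior, nondegenerate minimizer, and that the velocity, its derivative in the control and the Laplacian of the final cost do not vanish. (c) For a planar linear-quadratic example and $k\le h/4$, the worst loss over all meshes has exact order $h^2+k^2/h^2$, although the error in the value is at most $h$.

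**Keywords** Hamilton–Jacobi–Bellman equation · Semi-Lagrangian scheme · Optimal feedback control · Delaunay triangulation · Lower bound

**AMS Subject Classifications** 49L20 · 49L25 · 49M25 · 65M15

## 1 Introduction

Dynamic programming computes a control in two stages. One first solves a discrete Hamilton–Jacobi–Bellman (HJB) equation at the nodes of a mesh. One then follows a trajectory, which in general misses the nodes, and minimizes at each step the running cost plus the interpolated value [8,9].

The first stage has been studied extensively. Falcone and Giorgi [10] obtained an error of order $\sqrt h+k/\sqrt h$ for finite horizon problems. Bounds linear in $h$ and $k$, under further conditions involving the controls, appear in [1,5].

Less is known about the second stage. The usual reconstruction theorem requires the uniform error in the value to be $o(h)$; see [15] and [3, Sect. 4.5.3]. The performance bounds of Jones and Peet [12] require convergence of the gradient. Guo and Wu [11] analyzed the fully discrete scheme directly. They observed that the discrete equation holds only at the nodes, estimated its defect elsewhere, and proved that the controls are minimizing when $k=O(h^{2+\gamma})$.

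Their argument multiplies the error due to interpolation by the number of time steps. Such a factor is unavoidable for arbitrary perturbations of a value function [2, Sect. 6.1]. One might expect the actual error of the scheme on a smooth problem to behave better. Indeed, computations are commonly run with $k$ proportional to $h$, and the test in [11] uses $k=h/2$. We show that no amount of smoothness justifies this choice on general meshes.

We use the setting of [11]. Let $\mathbb U\subset\mathbb R^m$ be compact, and consider

$$y'(t)=f(y(t),t,u(t)),\qquad y(s)=x\in\mathbb R^n,\qquad u(t)\in\mathbb U,\tag{1.1}$$

$$J_{x,s}(u)=\int_s^T L(y(t),t,u(t))\,dt+\psi(y(T)),\qquad w(x,s)=\inf_u J_{x,s}(u).\tag{1.2}$$

Throughout, $f,L,\psi$ are bounded, continuous, and Lipschitz in $(x,t)$ uniformly in $u$. We write $M_f$ for the bound of $f$, and $L_L,L_\psi$ for the Lipschitz constants of $L,\psi$. We fix a closed bounded polyhedron $\Omega$ such that $x+hf(x,t,u)\in\Omega$ for all $(x,t,u)\in\Omega\times[0,T]\times\mathbb U$ and all small $h$.

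Let $h=T/N<1$, $s_j=jh$ and $t_j=T-s_j$. The *size* of a triangulation is the largest diameter of its simplices. Let $I$ denote piecewise linear interpolation on a triangulation of $\Omega$ of size at most $k$. The scheme is

$$\begin{cases}
W_N=\psi,\qquad V_j=IW_j,\qquad W_j(x)=\min\limits_{u\in\mathbb U}P_j(x,u)\quad(j<N),\\
P_j(x,u)=hL(x,s_j,u)+V_{j+1}\big(x+hf(x,s_j,u)\big).
\end{cases}\tag{1.3}$$

From $y^0=z\in\Omega$ it produces the control

$$u_k^*=u^j\ \text{ on }[s_j,s_{j+1}),\qquad u^j\in\arg\min P_j(y^j,\cdot),\qquad y^{j+1}=y^j+hf(y^j,s_j,u^j).\tag{1.4}$$

In [11] the minimizer has least norm. Our results hold for every choice.

For a control that is constant on each time step, let $J^h_{z,0}=\sum_{j<N}hL(y^j,s_j,u^j)+\psi(y^N)$ along its Euler trajectory. Let $w_h(z,0)$ be the minimum of $J^h_{z,0}$. The following statement collects Theorems 2.1, 4.1 and 4.3 and the Euler estimates (4.13)–(4.15) of [11].

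**Theorem 1.1** [Guo and Wu] *As $h\to0$, $w_h(z,0)\to w(z,0)$. Every control that is constant on the time steps satisfies $|y(t)-y^j|\le Ch$ on $[s_j,s_{j+1}]$ and $|J_{z,0}-J^h_{z,0}|\le Ch$. Moreover,*

$$0\le J^h_{z,0}(u_k^*)-w_h(z,0)\le C\,k/h^2.\tag{1.5}$$

This paper makes three contributions.

(a) For smooth fully actuated systems with inactive control constraint and small $k/h$, we replace the right side of (1.5) by $C(k^2/h^2+k)$. The triangulation is arbitrary, and $w$ need not be differentiable.

(b) We construct periodic Delaunay triangulations of the plane on which the feedback fails at a fixed, arbitrarily small ratio $k/h$. This holds for *every* planar problem that satisfies the end point conditions (N1)–(N3) of Sect. 4.2, and for all initial states near the given one.

(c) We give a planar linear-quadratic example in which the term $k^2/h^2$ is attained. Thus $k=o(h)$ is the exact mesh condition for the class in (a). In this example, $k=O(h^2)$ is the exact condition for retaining the accuracy of the time-discrete control on all meshes.

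The construction splits the nodes into two interlaced families. Near the final time, the scheme at a node reads only values from the same family, and the two families accumulate interpolation error at different rates. The interpolant therefore develops spurious slopes of order $k/h$ between them. The trajectory (1.4) keeps landing on these slopes and spends control effort on them.

We use the Markov chain interpretation of monotone schemes [13], which was applied to unstructured meshes in [6]. Peterson [14] designed a mesh to prove the sharpness of an estimate for the discontinuous Galerkin method; our mesh and mechanism are different. The proof of (a) adapts the classical fact that a semiconcave value function is touched by paraboloids from both sides along an optimal trajectory [4].

Sect. 2 proves the upper bound. Sect. 3 constructs the triangulation, and Sect. 4 proves the failure of the feedback. The example is in Sect. 5, and Sect. 6 lists some remaining questions.

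## 2 Space-discretization scheme: an upper bound

Fix $z$ and put $C_j=\{x:|x-z|\le M_fs_j+h\}$. We make two assumptions.

**(H1)** The closed ball $B$ with center $z$ and radius $M_fT+2$ lies in $\Omega$. For some compact set $\mathbb U_0\subset\operatorname{int}\mathbb U$, the functions $f,L$ are $C^2$ near $B\times[0,T]\times\mathbb U_0$, and $D_uf$ has rank $n$ there.

**(H2)** For $j<N$ and $x\in C_j$, all minimizers of $P_j(x,\cdot)$ lie in $\mathbb U_0$.

Proposition 2.1 below gives a condition on the data that implies (H2).

By (H1), the implicit function theorem and compactness, there are $r_0\in(0,1]$ and $K>0$ with the following property. For each $(x,t,u)\in B\times[0,T]\times\mathbb U_0$ there is a linear form $\pi$ such that, whenever $|\delta|,|\delta'|\le r_0$, some $u'\in\mathbb U$ satisfies

$$\begin{cases}
f(x+\delta,t,u')=f(x,t,u)+\delta',\\
L(x+\delta,t,u')\le L(x,t,u)+\pi(\delta,\delta')+\frac K2\big(|\delta|^2+|\delta'|^2\big).
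\end{cases}\tag{2.1}$$

**Theorem 2.1** [Minimizing sequence for $k=o(h)$] *Assume (H1), (H2) and $k\le r_0h/2$. Then*

$$0\le J^h_{z,0}(u_k^*)-w_h(z,0)\le 6KT\frac{k^2}{h^2}+2L_\psi k.\tag{2.2}$$

*Hence $J_{z,0}(u_k^*)\to w(z,0)$ if $h\to0$ and $k/h\to0$, provided that (H1) and (H2) hold with a fixed $\mathbb U_0$.*

*Proof* Along (1.4) we have $hL(y^j,s_j,u^j)=W_j(y^j)-V_{j+1}(y^{j+1})$. Summation gives

$$J^h_{z,0}(u_k^*)=W_0(z)+\sum_{j=1}^N(W_j-V_j)(y^j).\tag{2.3}$$

For any other step control and its Euler trajectory, the same relation holds with $\ge$. The last summand has modulus at most $L_\psi k$. We estimate the others in terms of $e=Kk^2/h$.

Let $j<N$, and let $x=\sum\lambda_ix_i\in C_j$ be a convex combination with $|x_i-x|\le k$. Let $u$ minimize $P_j(x,\cdot)$. Apply (2.1) with $\delta=x_i-x$ and $\delta'=-\delta/h$. The resulting control leads from $x_i$ to the point $x+hf(x,s_j,u)$. The linear terms cancel on averaging, so

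$$\sum\lambda_iW_j(x_i)\le W_j(x)+e.\tag{2.4}$$

In particular, $V_j\le W_j+e$ on $C_j$. Using this along a minimizer of $J^h_{z,0}$, we get

$$w_h(z,0)\ge W_0(z)-Ne-L_\psi k.\tag{2.5}$$

Now let $1\le j<N$ and $|x-y^j|\le2k$. Apply (2.1) at $(y^{j-1},s_{j-1},u^{j-1})$ with $\delta=0$ and $\delta'=(x-y^j)/h$. Since $u^{j-1}$ is a minimizer,

$$V_j(x)\ge a(x)-2e,$$

where $a$ is an affine function with $a(y^j)=V_j(y^j)$.

Because $V_j(y^j)$ is an average of nodal values, some vertex $x_i$ of a simplex containing $y^j$ satisfies $W_j(x_i)\le a(x_i)$. Put $y'=2x_i-y^j$. Both $x_i$ and $y'$ lie in $C_j$, so (2.4) gives

$$W_j(y^j)+W_j(y')\le2a(x_i)+2e,\qquad W_j(y')\ge V_j(y')-e\ge a(y')-3e.$$

Subtracting yields $W_j(y^j)\le V_j(y^j)+5e$. Together with (2.3) and (2.5), this proves (2.2). The last assertion follows from Theorem 1.1. □

**Proposition 2.1** *Let $\mathbb U=\{u\in\mathbb R^n:|u|\le M\}$ with $M=M_f\ge1$. Suppose that the closed ball $B'$ with center $z$ and radius $(M+1)(T+2)$ lies in $\Omega$, and that $f(x,t,u)=u$ for $x\in B'$. With suprema taken also over $B'\times[0,T]$, set*

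$$A_0=\sup_{|u|\le1}L,\qquad A_1=\sup_{|u|\le M}(L_\psi|u|-L),\qquad A=A_0+A_1+L_\psi+TL_L.$$

*Suppose that $L>A_0+(2M+1)A$ on $B'\times[0,T]\times\partial\mathbb U$. Then (H2) holds, with one compact set $\mathbb U_0\subset\operatorname{int}\mathbb U$, for all triangulations with $k\le h/2$.*

*Proof* At every node with $|x-z|\le(M+1)(s_j+2h)$ we have

$$V_j(x)\ge V_{j+1}(x)-h(A_1+L_\psi+t_{j+1}L_L).\tag{2.6}$$

For $j=N-1$ this follows from the Lipschitz continuity of $\psi$. It propagates backwards because the scheme is monotone and $hL$ changes by at most $h^2L_L$ in one step.

Let $x\in C_j$ and $u\in\mathbb U$. Divide the segment from $x$ to $x+hu$ into at most $2M+1$ pieces $[x',x'']$ of length at most $h/2$. From each vertex $x_i$ of a simplex containing $x'$, a control of norm at most one leads to $x''$. By (2.6), $V_{j+1}(x_i)\le V_{j+1}(x'')+hA$. Note that $A\ge0$. Averaging over the vertices and summing over the pieces gives

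$$V_{j+1}(x)\le V_{j+1}(x+hu)+(2M+1)hA.$$

Comparison with the control $0$ shows that a minimizer satisfies $L(x,s_j,u)\le A_0+(2M+1)A$. This confines it to a fixed compact subset of $\operatorname{int}\mathbb U$. □

If $L=L_1(u)+L_2(x,t)$ with $L_1$ superlinear, then $A_0$ and $A$ are bounded above independently of $M$. The condition on $L$ then holds for all large $M$.

## 3 A periodic triangulation

Identify $\mathbb R^2$ with $\mathbb C$, and put

$$\omega=e^{2\pi\mathrm i/3},\qquad\Gamma=\mathbb Z+\omega\mathbb Z,\qquad\Lambda=4\mathbb Z+3\omega\mathbb Z,\qquad\sigma_*=1-\omega.$$

Define the *phase* of $n_1+n_2\omega\in\Gamma$ as $-3n_1-4n_2$ modulo $12$. The points of phase zero form $\Lambda$. The phase of $\sigma_*$ is $1$, and that of $\omega^l$ is $-3-l$ for $l=0,1,2$. Hence

$$\omega^l+(3+l)\sigma_*\in\Lambda.\tag{3.1}$$

We define two *classes* $a=0,1$, with parameters $\varepsilon_0=1/4$ and $\varepsilon_1=1/8$. Set

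$$p_{a,l,i}=2a+(1-\varepsilon_a)\omega^l+i\sigma_*,\qquad l=0,1,2,\quad i=0,1,\dots,2+l.$$

The *large triangle* of class $a$ has the vertices $p_{a,l,0}$, $l=0,1,2$. Given a small $\delta>0$, attach to each $p_{a,l,i}$ with $i\ge1$ a *small triangle* of class $a$, with the vertices

$$p_{a,l,i}+i\delta\,\omega^{l'},\qquad l'=0,1,2.$$

Call these triangles and their $\Lambda$-translates *marked*. Their vertices are the *nodes*, and each node inherits the class of its triangle.

**Lemma 3.1** *For all small $\delta$ the following hold.*

(i) *The nodes have a $\Lambda$-periodic Delaunay triangulation $\mathcal T$ that contains every marked triangle.*

(ii) *For every node $\xi$, the point $\xi+\sigma_*$ is interior to a marked triangle of the same class as $\xi$.*

*Proof* (i) Each $\Lambda$-translate of $p_{a,l,i}$ has the form $\gamma-\varepsilon_a\omega^l$, where $\gamma\in\Gamma$ has phase $6a-3-l+i$. Since $\varepsilon_a<1/2$, the point determines $\gamma$, then $a$ and $l$, and then $i$. So all these points are distinct. The phases that occur are $7,\dots,11$ for class $0$ and $1,\dots,5$ for class $1$.

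The closed circumdisc of the large triangle of class $a$ has center $2a$ and radius $1-\varepsilon_a\le7/8$. We show that it contains none of the points $p=\gamma-\varepsilon_{a'}\omega^l$ above, other than its own vertices. The phase of $2a$ is $6a$, so $\gamma\ne2a$. Three cases remain.

- If $|\gamma-2a|\ge\sqrt3$, then $|p-2a|>1$.
- If $\gamma-2a=-\omega^{l'}$, then $|p-2a|^2\ge1-\varepsilon_{a'}+\varepsilon_{a'}^2\ge13/16>(7/8)^2$.
- If $\gamma-2a=\omega^{l'}$, the phase forces $a'=a$. For $l=l'$ the point is a vertex. For $l\ne l'$ we have $|p-2a|^2=1+\varepsilon_a+\varepsilon_a^2>1$.

Thus, for small $\delta$, the closed circumdisc of each marked triangle, large or small, contains no other node. All marked triangles are therefore cells of the Delaunay subdivision. Divide any nontriangular cells by diagonals, periodically, to obtain $\mathcal T$.

(ii) The shift takes $p_{a,l,0}$ to the center of the small triangle with index $i=1$. For $1\le i<2+l$, it takes the small triangle with index $i$ into the interior of the one with index $i+1$. By (3.1), it takes the vertices of the last small triangle to within $4\delta$ of $2a-\varepsilon_a\omega^l$, modulo $\Lambda$. This point is interior to the large triangle, whose inradius is $(1-\varepsilon_a)/2>\varepsilon_a$. □

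Property (ii) persists when $\sigma_*$ is replaced by a nearby $\sigma$. For such a $\sigma$, define a Markov chain on the nodes modulo $\Lambda$. From $\xi$ it moves to a vertex of the triangle containing $\xi+\sigma$, with the barycentric coordinates as probabilities. Each class is closed, and the proof of (ii) shows that it is irreducible.

Let $q(\xi)=\xi^{\mathsf T}Q\xi$ be a real quadratic form with $Q$ symmetric. Its interpolation error on $\mathcal T$,

$$r=Iq-q,$$

is Lipschitz. It is also $\Lambda$-periodic, because $I$ reproduces affine functions. Let $\mu_a$ be the mean of $r(\xi+\sigma)$ under the stationary law of class $a$. Let $\mu$ be the piecewise linear function that equals $\mu_a$ at the nodes of class $a$.

**Lemma 3.2** *Given $\epsilon>0$, one can choose $\delta$, $\beta>0$ and $\sigma$, with $|\sigma-\sigma_*|\le1/4$, so that the following hold for every $q$.*

(i) *The positive multiples of $\sigma$ are dense in $\mathbb C/\Lambda$.*

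(ii) *For each node $\xi$, the closed disc of radius $\beta$ about $\xi+\sigma$ lies in a marked triangle of the class of $\xi$. In particular, $\mu=\mu(\xi)$ on this disc.*

(iii) $|\mu_1-\mu_0-\frac1{32}\operatorname{tr}Q|\le\epsilon\|Q\|$.

(iv) *There is a periodic piecewise linear function $\chi$ such that, at every node,*

$$r(\xi+\sigma)+\chi(\xi+\sigma)=\chi(\xi)+\mu(\xi).\tag{3.2}$$

(v) *If $\mu_0\ne\mu_1$, then for each $d\in\mathbb R^2\setminus\{0\}$ there is a triangle on which $\nabla\mu\cdot d\ne0$.*

*Proof* First take $\sigma=\sigma_*$ and let $\delta\to0$. The transition probabilities into small triangles do not depend on $\delta$. Those into a large triangle tend to the positive barycentric coordinates $\lambda_{ll'}$ of $2a-\varepsilon_a\omega^l$. The limiting chain on each class is thus irreducible, and the stationary laws converge.

In the limiting chain, an excursion from the vertex $p_{a,l,0}$ returns to the large triangle after $3+l$ steps. The limiting value of $r$ is zero at all these steps except the last, where it is

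$$(1-\varepsilon_a)^2\sum_{l'}\lambda_{ll'}q(\omega^{l'})-\varepsilon_a^2q(\omega^l).$$

The matrix $(\lambda_{ll'})$ is circulant, so the three values of $l$ occur with equal frequency. The mean length of an excursion is therefore $4$. Since $\frac13\sum_lq(\omega^l)=\frac12\operatorname{tr}Q$, we obtain

$$\mu_a\to\tfrac18(1-2\varepsilon_a)\operatorname{tr}Q.$$

As $\mu_a$ is linear in $Q$, we can fix $\delta$ so that (iii) holds with $\epsilon/2$. By continuity, (ii) and (iii) hold for all $\sigma$ near $\sigma_*$ and some $\beta>0$. By Kronecker's theorem, one of these $\sigma$ satisfies (i).

On each class, (3.2) is the Poisson equation of a finite irreducible chain, with a source term of stationary mean zero. It is therefore solvable, which proves (iv).

Suppose that (v) fails. Then $\mu$ is constant on lines parallel to $d$. Let $\Pi$ be the orthogonal projection onto $d^\perp$. Marked triangles of different classes then have disjoint projections. Take nodes $\xi_0,\xi_1$ of classes $0,1$. By (ii), the marked triangles containing $\xi_0+\sigma$ and $\xi_1+\sigma$ have vertices $\xi_0',\xi_1'$ with

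$$0<|\Pi\xi_0'-\Pi\xi_1'|\le|\Pi\xi_0-\Pi\xi_1|-2\beta.$$

This step can be repeated indefinitely, which is impossible. □

We write $k_0$ for the size of $\mathcal T$; note that $k_0>1$. The rotated and scaled copies $\rho\mathcal T$, $\rho\in\mathbb C\setminus\{0\}$, are Delaunay triangulations. They are shape regular and quasi-uniform, with constants independent of $\rho$.

## 4 Approximation of optimal feedback control

We first prove a lower bound in coordinates where the mesh is $\mathcal T$. It is applied in Sect. 4.2 with $k/h$ fixed, and in Sect. 5 uniformly in $k/h$.

### 4.1 The rescaled scheme

Fix $\mathcal T$ and $\sigma$ as in Lemma 3.2, and a form $q$ with $\mu_0\ne\mu_1$. Let $\sigma'\in\sigma+\Lambda$. Given $\tau\in(0,T]$, let $j_0$ be the first index with $t_{j_0}\le\tau$.

Consider sets $D_j\subset\mathbb C$ for $j_0\le j\le N$. For $j<N$ and $\xi\in D_j$, let $U_j(\xi)\subset\mathbb R^m$ be compact, and let $F_j(\xi,v)\in\mathbb C$ and $g_j(\xi,v)\in\mathbb R$ be continuous in $v\in U_j(\xi)$. Assume that every triangle containing a point $F_j(\xi,v)$ has its vertices in $D_{j+1}$. Define $E_N=0$ and

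$$E_j(\xi)=\min_{v\in U_j(\xi)}\big\{g_j(\xi,v)+E_{j+1}(F_j(\xi,v))\big\}\tag{4.1}$$

at the nodes in $D_j$, with linear interpolation on triangles.

The following conditions involve numbers $K\ge1$, $\eta>0$ and a vector $d\ne0$. Each $U_j(\xi)$ contains the ball $|v|\le1/K$, and for all $\xi\in D_j$ and $v\in U_j(\xi)$,

$$|F_j(\xi,v)-\xi-\sigma'|\le\eta+K|v|,\tag{4.2}$$

$$g_j(\xi,v)\ge\frac{|v|^2}K+h\big(r(\xi+\sigma)-\eta\big),\qquad g_j(\xi,0)\le h\big(r(\xi+\sigma)+\eta\big).\tag{4.3}$$

For $|v|<1/K$, the map $F_j$ is differentiable in $v$, and

$$|\partial_{v_1}F_j-d|\le\eta+K|v|,\qquad\limsup_{v'\to v}\frac{|g_j(\xi,v')-g_j(\xi,v)|}{|v'-v|}\le K(|v|+h).\tag{4.4}$$

**Proposition 4.1** *Given $K$ and $d$, there are $\eta,\tau_0>0$, and for each $\tau\in(0,\tau_0]$ there are $c,h_0>0$, all independent of $\sigma'$, with the following property. Let $h\le h_0$ and assume the conditions above. For $j_0\le j<N$, suppose that $\xi^j\in D_j$, that $v^j$ minimizes the expression in (4.1) at $\xi^j$, and that $|\xi^{j+1}-F_j(\xi^j,v^j)|\le\eta$. Then*

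$$h\sum_{j=j_0}^{N-1}|v^j|^2\ge c.$$

*Proof* The constants $C$ below depend only on $\mathcal T,\sigma,q,K,d$. We take $h\le\eta\le\min\{1,\beta/2\}$.

*Step 1: The two classes separate.* Put $Z_j=t_j\mu+h\chi$, and let $\xi\in D_j$ be a node. If $K|v|\le\beta/2$, then (4.2), Lemma 3.2(ii) and (3.2) give

$$\big|h\,r(\xi+\sigma)+Z_{j+1}(F_j(\xi,v))-Z_j(\xi)\big|\le Ch(\eta+|v|).$$

Write $\Delta(v)=g_j(\xi,v)+Z_{j+1}(F_j(\xi,v))-Z_j(\xi)$. By (4.3), $\Delta(0)\le Ch\eta$, and for these $v$,

$$\Delta(v)\ge|v|^2/K-Ch(\eta+|v|)\ge-Ch\eta.$$

If $K|v|>\beta/2$, then

$$\Delta(v)\ge\frac{\beta^2}{4K^3}-C(\tau+h)\ge0,$$

provided that $\tau_0$ and $h_0$ are small. Hence $|\min_v\Delta(v)|\le Ch\eta$.

Since $|E_N-Z_N|\le Ch$, backward induction gives $|E_j-Z_j|\le C(\eta t_j+h)$ at the nodes in $D_j$. There are only finitely many triangles modulo $\Lambda$. Therefore, on each triangle with vertices in $D_j$,

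$$|\nabla E_j-t_j\nabla\mu|\le C(\eta t_j+h).\tag{4.5}$$

*Step 2: Landing on a slope forces a correction.* By Lemma 3.2(v), there is a triangle $S$ on which $\alpha=|\nabla\mu\cdot d|>0$. Put

$$\theta=\min\{\eta,\ 1/K,\ \alpha\tau/(8K)\}.$$

We claim that

$$t_{j+1}\ge\tau/2\ \text{ and }\ F_j(\xi^j,v^j)\in\operatorname{int}S+\Lambda\quad\Longrightarrow\quad|v^j|\ge\theta.\tag{4.6}$$

Suppose instead that $|v^j|<\theta$. Then $v_1$ can be varied in both directions. Minimality and (4.4) give

$$|\nabla E_{j+1}\cdot\partial_{v_1}F_j|\le K(\theta+h)\le\alpha\tau/8+Kh.$$

By (4.4) and (4.5), the left side is at least $(\alpha-C\eta)t_{j+1}-Ch$. Choose $\eta$ with $C\eta\le\alpha/2$. This lower bound is then at least $\alpha\tau/4-Ch$, a contradiction for small $h$.

*Step 3: The slope cannot be avoided.* Choose a closed disc of radius $2\beta'>0$ in $\operatorname{int}S$. By Lemma 3.2(i) and compactness, there is $n_0$ such that, for every $\xi$, one of the points $\xi+\sigma,\dots,\xi+n_0\sigma$ lies in the concentric disc of radius $\beta'$, modulo $\Lambda$. Require also that $n_0(2+K)\eta\le\beta'$. None of the conditions on $\eta$ involves $\tau$.

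If $|v^j|<\theta$ at $n_0$ consecutive steps, then by (4.2) one of the corresponding points $F_j(\xi^j,v^j)$ lies in $\operatorname{int}S+\Lambda$. By (4.6), each block of $n_0$ consecutive indices with $t_j\le\tau$ and $t_{j+1}\ge\tau/2$ must therefore contain an index with $|v^j|\ge\theta$. For small $h$ there are at least $\tau/(4n_0h)$ disjoint blocks. The assertion follows with $c=\theta^2\tau/(4n_0)$. □

### 4.2 Fixed mesh ratio

Let $n=2$ and $z_*\in\Omega$. We impose conditions only at the end of the optimal trajectory.

**(N1)** The end points $y(T)$ of every minimizing sequence for $J_{z_*,0}$ converge to the same point $x_*\in\operatorname{int}\Omega$.

**(N2)** The final cost $\psi$ is $C^\infty$ near $x_*$. The function

$$u\mapsto L(x_*,T,u)+\nabla\psi(x_*)\cdot f(x_*,T,u)$$

has a unique minimizer $u_*$ in $\mathbb U$. This minimizer is interior, $f$ and $L$ are $C^\infty$ near $(x_*,T,u_*)$, and the Hessian of this function at $u_*$ is positive definite.

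**(N3)** The quantities $b=f(x_*,T,u_*)$, $D_uf(x_*,T,u_*)$ and $\operatorname{tr}D^2\psi(x_*)$ are nonzero.

A single scalar control is allowed.

**Theorem 4.1** [Failure of the minimizing property] *Let $n=2$ and assume (N1)–(N3). For every $\nu>0$ there is a periodic Delaunay triangulation $\mathcal T'$ of the plane, of size at most $\nu$, with the following property. For each closed disc $B_*\subset\operatorname{int}\Omega$ centered at $x_*$, there are $c,h_0>0$ and a neighborhood $\mathcal O$ of $z_*$ in $\Omega$ such that*

$$J_{z,0}(u_k^*)\ge w(z,0)+c\qquad\text{for all }z\in\mathcal O,\ h\le h_0,$$

*whenever the triangulation of $\Omega$ contains all triangles of $h\mathcal T'$ that meet $B_*$.*

*Proof* *Step 1: The local value function.* By (N2) and the implicit function theorem, $\min_u(L+p\cdot f)$ is smooth in $(x,t,p)$ near $(x_*,T,\nabla\psi(x_*))$. The method of characteristics [7, Sect. 3.2] gives a smooth local solution $\varphi$ of the HJB equation with $\varphi(\cdot,T)=\psi$. Its minimizing control $\bar u(x,t)$ is smooth. Near $(x_*,T)$,

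$$G(x,t,u):=\varphi_t+\nabla\varphi\cdot f+L\ge\kappa|u-\bar u(x,t)|^2\qquad(u\in\mathbb U)\tag{4.7}$$

for some $\kappa>0$, and $G$ and $D_uG$ vanish at $u=\bar u$. The inequality follows from Taylor's formula near $u_*$ and from compactness elsewhere.

Since $f$ is bounded, every trajectory starting close enough to $(x_*,T)$ stays in this region. Hence

$$J_{x,s}(u)=\varphi(x,s)+\int_s^TG(y(t),t,u(t))\,dt,\tag{4.8}$$

and $w=\varphi$ near $(x_*,T)$.

*Step 2: The mesh.* Apply Lemma 3.2 with

$$\epsilon<\frac{|\operatorname{tr}D^2\psi(x_*)|}{32\,\|D^2\psi(x_*)\|}.$$

Put $\sigma'=\sigma+4\ell$ and $\zeta=b/\sigma'$, where $\ell\in\mathbb N$ is so large that $k_0|\zeta|\le\nu$. Set

$$\mathcal T'=\zeta\mathcal T,\qquad\rho=h\zeta,\qquad q(\xi)=\tfrac12D^2\psi(x_*)[\zeta\xi,\zeta\xi].$$

Multiplication by $\zeta$ is a similarity, so Lemma 3.2(iii) gives $\mu_0\ne\mu_1$. After relabeling the controls, $d=\partial_{u_1}f(x_*,T,u_*)/\zeta\ne0$.

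*Step 3: Rescaling.* Let $C_0=M_f+\nu+1$ and

$$D_j=\{\xi:|\rho\xi-x_*|\le C_0(2\tau-t_j)\}.$$

These sets have the property required in Sect. 4.1. For small $\tau$, the sets $\rho D_j$ lie in $B_*$ and in the region of Step 1. We take $h\le\tau$. All constants in this step are independent of $\tau$ and $h$.

Taylor's formula gives

$$hL+\varphi(x+hf,s_{j+1})-\varphi(x,s_j)=hG(x,s_j,u)+h^2R(x,s_j,u,h),$$

where $R$ is bounded, and is smooth near $(x_*,T,u_*,0)$. Let $R_*$ be its value at that point. With $x=\rho\xi$ and $u=\bar u(x,s_j)+v$, define

$$E_j(\xi)=h^{-1}\big(V_j-I\varphi(\cdot,s_j)\big)(\rho\xi)-R_*t_j,\qquad F_j(\xi,v)=\xi+f(x,s_j,u)/\zeta,$$

$$g_j(\xi,v)=G(x,s_j,u)+h(R-R_*)+h^{-1}(I\varphi-\varphi)(\rho F_j,s_{j+1}).$$

Then

$$P_j(x,u)=\varphi(x,s_j)+hR_*t_j+h\big[g_j(\xi,v)+E_{j+1}(F_j(\xi,v))\big].$$

Thus (4.1) holds with $U_j(\xi)=\mathbb U-\bar u(x,s_j)$, and its minimizers correspond to those of $P_j$.

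We now check (4.2)–(4.4). The differences $F_j-\xi-\sigma'$ and $R-R_*$ are $O(\tau+|v|)$, by smoothness for small $v$ and by boundedness otherwise. For small $v$ the same bound holds for $\partial_{v_1}F_j-d$. Taylor expansion on a triangle gives

$$h^{-1}(I\varphi-\varphi)(\rho F_j,s_{j+1})=h\,r(F_j)+O(h\tau).$$

Since $r$ is Lipschitz and periodic,

$$g_j=G+h\,r(\xi+\sigma)+O\big(h(\tau+|v|)\big).$$

By (4.7) and Young's inequality, this yields (4.3) with $C\tau$ in place of $\eta$. Finally, for small $v$ we have $|D_uG|\le C|v|$ and $|D_uR|\le C$, and $I\varphi-\varphi$ has Lipschitz constant at most $Ch$ in $x$. This gives the second inequality in (4.4).

So (4.2)–(4.4) hold with a fixed $K$ and with $C\tau$ in place of $\eta$. We now fix $\tau$ so small that Proposition 4.1 applies.

*Step 4: The cost.* Suppose first that $|y^N-x_*|\le\tau$. Then $y^j/\rho\in D_j$ for $j\ge j_0$, so

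$$h\sum_{j=j_0}^{N-1}|u^j-\bar u(y^j,s_j)|^2\ge c_1>0.$$

Let $y$ be the trajectory of (1.1) for $u_k^*$, and let $s=s_{j_0}$. The dynamic programming principle, (4.7), (4.8) and Theorem 1.1 give

$$J_{z,0}(u_k^*)-w(z,0)\ge J_{y(s),s}(u_k^*)-w(y(s),s)\ge\kappa c_1-Ch.$$

Suppose next that $|y^N-x_*|>\tau$. By (N1), there is $c_2>0$ such that every control leading from $z_*$ to a point at distance at least $\tau/2$ from $x_*$ costs at least $w(z_*,0)+c_2$. End points and costs are Lipschitz in the initial state, uniformly in the control. For small $h$ and $z$ near $z_*$, the control $u_k^*$ is therefore of this kind, and $J_{z,0}(u_k^*)\ge w(z,0)+c_2/2$. □

**Remark 4.1** The theorem also holds in closed loop, when $P_j$ is minimized at the sampled state $y(s_j)$ of (1.1). In that case $\xi^j=y(s_j)/\rho$ satisfies $|\xi^{j+1}-F_j(\xi^j,v^j)|\le Ch$, which Proposition 4.1 allows.

**Remark 4.2** One triangulation $\mathcal T$, chosen with $\epsilon<1/32$, serves after rotation and scaling for all problems in the theorem with convex $\psi$. An example is the double integrator $y_1'=y_2$, $y_2'=u$ with $L=u^2/2$ and $\psi=|x|^2/2$. Take a large control interval and cut off the data beyond the reachable set. Then (N1)–(N3) hold whenever the optimal trajectory has $y_2(T)\ne0$.

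## 5 An example

Let $n=m=2$, $T=1$, $b=(1,0)$, $\mathbb U=\{|u|\le3\}$ and $\Omega=[-9,9]^2$. Consider

$$f(x,u)=u,\qquad L(x,u)=\tfrac12|u-b|^2-x\cdot u,\qquad\psi(x)=\tfrac12|x|^2.\tag{5.1}$$

To meet the standing assumptions, multiply all three functions by a smooth cutoff with values in $[0,1]$, equal to $1$ for $|x|\le7$ and to $0$ for $|x|\ge8$. Only the region $|x|\le7$ enters the calculations below.

Write $\|\cdot\|_2$ for the norm of $L^2(0,1)$. For $|z|\le1$,

$$J_{z,0}(u)=\psi(z)+\tfrac12\|u-b\|_2^2.\tag{5.2}$$

The cost is thus strongly convex, and the optimal control is the constant $b$. Fix $\mathcal T$ and $\sigma$ from Lemma 3.2 with $\epsilon<1/32$.

**Theorem 5.1** [Exact order of the loss] *For problem (5.1) there are $c,h_0>0$ such that the following hold whenever $h\le h_0$ and $0<k\le h/4$.*

(i) *On every triangulation of size at most $k$, and for all $|z|\le1$, conditions (H1) and (H2) hold with $\mathbb U_0=\{|u|\le2\}$, and*

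$$|V_0(z)-w(z,0)|\le h,\qquad J_{z,0}(u_k^*)-w(z,0)\le h^2+\frac{k^2}{h^2}.$$

(ii) *There is a triangulation of size at most $k$, equal to a copy $\rho\mathcal T$ except for the triangles cut by $\partial\Omega$, on which, for all $|z|\le1$,*

$$J^h_{z,0}(u_k^*)-w_h(z,0)\ge c\,\frac{k^2}{h^2},\qquad J_{z,0}(u_k^*)-w(z,0)\ge c\Big(h^2+\frac{k^2}{h^2}\Big).$$

*Proof* Put $b_h=b/(1+h)$ and $\Phi_j=\psi+\frac{h}{2(1+h)}t_j$. Completing the square gives

$$hL(x,u)+\Phi_{j+1}(x+hu)=\Phi_j(x)+\tfrac12h(1+h)|u-b_h|^2.\tag{5.3}$$

Hence $w_h(z,0)=\Phi_0(z)$, and

$$J^h_{z,0}(u)-w_h(z,0)=\tfrac12(1+h)\|u-b_h\|_2^2.\tag{5.4}$$

(i) We have $0\le I\psi-\psi\le k^2/2$. By (5.3) and backward induction,

$$0\le V_j(x)-\Phi_j(x)\le\tfrac12(N-j+1)k^2\qquad\text{for }|x|\le2+4s_j.\tag{5.5}$$

In particular, $0\le V_0(z)-w(z,0)\le h/2+k^2/h\le h$. Comparison with the control $b_h$ shows that, for the same $x$, every minimizer of $P_j(x,\cdot)$ satisfies

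$$|u-b_h|\le\sqrt{t_j}\;k/h.\tag{5.6}$$

This gives (H2), and (H1) is immediate. Since $|b-b_h|\le h$, the bound on the cost follows from (5.2) and (5.6).

(ii) Let $\ell\ge0$ be the least integer for which $\rho=hb_h/(\sigma+4\ell)$ satisfies $k_0|\rho|\le k$. Since $|\sigma|\le2$, $k_0>1$ and $k\le h/4$, we have $\ell\ge1$. Since $\operatorname{Re}\sigma\ge1$, we have $|\sigma+4\ell|\le5|\sigma+4(\ell-1)|$. Therefore

$$k/5\le k_0|\rho|\le k.$$

Intersect $\rho\mathcal T$ with $\Omega$, and divide the cut cells by diagonals.

Take $q(\xi)=|\xi|^2/2$, for which $\mu_0\ne\mu_1$. Set

$$\sigma'=\sigma+4\ell,\qquad x=\rho\xi,\qquad u=b_h+\rho v/h,\qquad D_j=\{\xi:|\rho\xi|\le1+4s_j\},$$

$$E_j(\xi)=\frac h{|\rho|^2}(V_j-I\Phi_j)(\rho\xi).$$

By (5.3), the scheme takes exactly the form (4.1), with

$$F_j(\xi,v)=\xi+\sigma'+v,\qquad g_j(\xi,v)=\tfrac12(1+h)|v|^2+h\,r(\xi+\sigma+v).$$

The sets $U_j(\xi)$ contain the unit disc, and

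$$g_j(\xi,v)\ge\tfrac14|v|^2+h\,r(\xi+\sigma)-Ch^2.$$

Thus (4.2)–(4.4) hold with $d=(1,0)$, a fixed $K$ and any given $\eta$, once $h$ is small. All of this is uniform in $k$. Proposition 4.1 with $\tau=\tau_0$ gives

$$\|u_k^*-b_h\|_2\ge c_1k/h\tag{5.7}$$

for a constant $c_1\in(0,1]$. By (5.4), this is the first inequality in (ii).

For the second, suppose first that $c_1k/h\ge2h$. Then (5.7) gives

$$\|u_k^*-b\|_2\ge c_1k/(2h)\ge h.$$

Otherwise $k/h<2h/c_1$. By (5.6), $|u^j-b_h|\le h/4$ whenever $t_j\le c_1^2/64$. Since $|b-b_h|\ge h/2$, we have $|u^j-b|\ge h/4$ at these steps. Hence, for small $h$ and a constant $c_2>0$,

$$\|u_k^*-b\|_2\ge c_2h\ge c_1c_2k/(2h).$$

In both cases (5.2) completes the proof. □

By (5.5), the error $V_j-\Phi_j$ due to interpolation is at most $k^2/h$. The loss in (ii) is at least a constant times $N$ times this bound. So the factor $N$ in the argument of [11] is attained by the scheme itself on a linear-quadratic problem.

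**Corollary 5.1** *Let $k(h)>0$ be given, and let $h\to0$.*

(i) *The controls (1.4) are minimizing for all problems and all families of triangulations of size at most $k(h)$ that satisfy (H1) and (H2) with a fixed $\mathbb U_0$ if and only if $k(h)=o(h)$.*

(ii) *For problem (5.1) and $|z|\le1$, the loss $J_{z,0}(u_k^*)-w(z,0)$ is $O(h^2)$ uniformly over all triangulations of size at most $k(h)$ if and only if $k(h)=O(h^2)$.*

*Proof* Sufficiency follows from Theorem 2.1 for (i) and from Theorem 5.1(i) for (ii). For necessity, apply Theorem 5.1 with $k=\min\{k(h),h/4\}$. □

**Remark 5.1** The arrangement of the nodes is essential. Replace $\mathcal T$ by a triangulation that is invariant under the translation between any two of its nodes. In the example, $E_j$ then has the same value at all nodes in $D_j$. The formula for $g_j$ gives $|v^j|\le Ch$, and the loss is $O(h^2+k^2)$.

## 6 Concluding remarks and future works

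For smooth fully actuated problems with inactive control constraint, the condition $k=O(h^{2+\gamma})$ of [11] can be relaxed to $k=o(h)$. On general meshes it cannot be relaxed further. The obstruction occurs for every planar problem satisfying (N1)–(N3), on meshes that are periodic and Delaunay away from the boundary. It does not depend on a singularity of the value function or on the choice among minimizers.

The scale and orientation of our meshes are adapted to the final velocity, and we have not optimized the constants. We do not know whether the failure can occur on acute triangulations, or with positive probability on random ones. We also leave open the exact mesh condition for underactuated systems with strongly convex cost, which are covered by Theorem 4.1 but not by Theorem 2.1.
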